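\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\def\d{{\rm d}}
\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\T{\mathcal{T}}
\def\I{\mathcal{I}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\pf{\smallskip\noindent Proof: }

\begin{document}

\title{The Cost of Avoiding Negative Mass in Bivariate Survival Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dabrowska's bivariate Kaplan--Meier estimator is not a probability
distribution, and its negative mass persists in large samples. We ask how
far it is from being one. In the supremum norm, its distance from the nearest
proper survival function is of exact order $(\log n)/n$, and this order is
attained by reweighting the uncensored pairs. The same order is a threshold
for other estimators, Bayesian or not. A proper regular estimator, with
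influence function of bounded variation, that stays within
$o_P((\log n)/n)$ of its linear approximation must locally ignore the singly
censored observations. We deduce that no bivariate estimator can be proper,
efficient and as nearly linear as the univariate Kaplan--Meier estimator.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
Two lifetimes are often recorded on the same unit, for instance on the eyes
of a patient or on a pair of twins, and either may be censored. For a single
lifetime the Kaplan--Meier estimator has three virtues. It is proper, that
is, a probability distribution. It is efficient. And on a bounded interval it
is a sample mean up to a remainder of order $1/n$.

Each bivariate proposal gives up something. The estimator of Dabrowska (1988)
has Kaplan--Meier margins and a Gaussian limit (Dabrowska, 1989; Gill, van der
Laan and Wellner, 1995), but it is not proper. Pruitt (1991) showed that it
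puts negative mass on the order of $n^2$ points, and that the total negative
mass does not tend to zero. Burke (1988) avoids negative mass by placing
weights on the uncensored pairs only. Van der Laan (1996) obtains a proper and
efficient estimator by grouping the data, and Ertefaie, Li and van der Laan
(2026) redistribute the singly censored observations through fitted
conditional hazards. For these last two the remainder is shown to be
$o_P(n^{-1/2})$.

Ghosh, Hjort, Messan and Ramamoorthi (2006) turn to Bayesian methods, since a
posterior mean is automatically proper. Their updating scheme leaves out a
factor of the likelihood, and they remark that an earlier estimate without
negative mass also appears to leave some data unused. This raises a question.
Does positivity force a loss of data, and if one refuses that loss, what else
must be paid?

We give the exact order of the price when the joint density is bounded above
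and below during follow-up. No smoothness is assumed.
\begin{enumerate}
\item[(a)] The supremum distance from Dabrowska's estimator to the set of
proper survival functions lies between two constant multiples of
$(\log n)/n$, with probability tending to one (Theorem~\ref{dab}). A linear
program with no tuning parameter attains this order.
\item[(b)] A proper regular estimator with remainder $o_P((\log n)/n)$ behaves
on short intervals like the estimator that uses complete pairs only. On some
interval the Kaplan--Meier estimator beats it (Corollary~\ref{tri}). Here the
influence function is assumed to have bounded variation.
\item[(c)] Every proper efficient estimator has a remainder of order at least
$(\log n)/n$, and positivity alone imposes no larger bound
(Theorem~\ref{eff}).
\end{enumerate}

The idea that a shape correction may be of second order goes back to Kiefer
and Wolfowitz (1976). Westling, van der Laan and Carone (2020) develop it for
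functions that are monotone in each coordinate, but that kind of monotonicity
does not exclude rectangles of negative mass. We know of no earlier lower
bound, or sharp upper bound, for the cost of excluding them. Our upper bound
borrows from Dwivedi, Feldheim, Gurel-Gurevich and Ramdas (2019) the idea of
balancing Haar coefficients by small changes to a random sample. Their
thinning method, and those of Smirnov and Vershynin (2025) and Ezeunala, Jha
and Jiang (2026), give discrepancies in the plane of order $(\log n)^5/n$,
$(\log n)^4/n$ and $(\log n)^3/n$ respectively. To reach a single logarithm we
use real weights and the special form of the noise that censoring creates.

Section 2 contains the lower bound and the loss of data that it implies.
In Section 3 we show how to absorb negative mass into the uncensored pairs.
Sections 4 and 5 apply these results to Dabrowska's estimator and to efficient
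estimators, and Section 6 gives two examples. A lemma on dyadic rectangles is
proved in the appendix.

\section{Mass on lines}

\noindent
Let $T=(T_1,T_2)$ be the survival times, with distribution $P$, and let
$C=(C_1,C_2)$ be independent of $T$, with distribution $G$. We observe $n$
independent copies of $O=(Z_1,Z_2,\Delta_1,\Delta_2)$, where
$Z_j=T_j\wedge C_j$ and $\Delta_j=\one\{T_j\le C_j\}$. We write
$Z=(Z_1,Z_2)$, and $\tilde Z_i=(Z_{1,i},Z_{2,i})$ for its $i$th copy.

We estimate on a bounded rectangle, so we rescale time and let follow-up end
at~1. Thus $0<C_j\le1$, and all values of $T_j$ beyond 1 are merged into one
value $\infty$. Let $\T=(0,1]\cup\{\infty\}$, and let $\mu$ be Lebesgue
measure on $(0,1]$ plus a unit mass at $\infty$. The following is assumed
throughout.

\smallskip\noindent
(A) {\it $P$ has a density $f$ with respect to $\mu\times\mu$ that is bounded
and bounded away from zero, and $0<G\{(1,1)\}<1$.}

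\smallskip\noindent
The condition on $G$ says only that some pairs are followed to the end and
some are not. For $0\le s,t\le1$ put
\[S(s,t)=P\{T_1>s,T_2>t\},\qquad \bar G(s,t)=G\{C_1\ge s,C_2\ge t\},
\qquad H=S\bar G.\]
Let $D_j=1$ if $\Delta_j=1$ or $Z_j=1$, and $D_j=0$ otherwise, so that $D_j$
indicates whether $T_j$ is known. The inverse probability weight of a pair is
$w=D_1D_2/\bar G(Z)$. The letters $c$ and $K$ denote positive constants that
do not depend on $n$ and may change from line to line.

For a signed measure $\nu$ on $\T^2$ define
\[\|\nu\|=\sup_{0\le s,t\le1}\big|\nu((s,\infty]\times(t,\infty])\big|,
\qquad d(\nu)=\inf_F\|\nu-F\|,\]
the infimum being over probability measures $F$. Thus $d(\nu)$ is the supremum
distance from the survival function of $\nu$ to the proper survival functions.

A {\it kernel} is a measurable family of signed measures $\kappa(O;\cdot)$ on
$\T^2$, each of total mass one, such that $\E\kappa(O;\cdot)=P$ and the total
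variation $|\kappa|(O;\T^2)$ has a finite second moment. Put
\[L_n=\frac1n\sum_{i=1}^n\kappa(O_i;\cdot).\]
For an estimator $P_n$ with influence function $\kappa-P$, the {\it remainder}
is $\|P_n-L_n\|$. If $P_n$ is proper, the remainder is at least $d(L_n)$.
We call $\kappa$ {\it regular} if
\begin{equation}\label{reg}
\E\{\kappa(O;B)\mid T\}=\one_B(T)\quad\text{a.s., for every }
B=(s,\infty]\times(t,\infty].
\end{equation}
This is the usual gradient identity for the influence function of a regular
estimator. It comes from the submodels $(1+\eps h)P$ with $G$ held fixed; see
van der Vaart (1998, Ch.~25).

What matters is the mass that an observation puts on the lines through its own
failure times. For $J\subset\T$ let
\[\ell_1(O;J)=\Delta_1\,\kappa(O;\{Z_1\}\times J),\qquad
\ell_2(O;J)=\Delta_2\,\kappa(O;J\times\{Z_2\}).\]

\begin{thm}\label{low}
Suppose that, with positive probability, $\ell_1(O;\cdot)$ or
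$\ell_2(O;\cdot)$ is not a positive measure. Then there is $c>0$ such that
$\Pr\{d(L_n)\ge c(\log n)/n\}\to1$.
\end{thm}

\pf
Say this happens for $\ell_1$. Then $\Pr\{\ell_1(O;J)<0\}>0$ for some $J$ that
is either $\{\infty\}$ or an interval $(s,t]\subset(0,1]$ with rational
endpoints. As an interval $I\ni Z_1$ shrinks,
$|\kappa|(O;(I\setminus\{Z_1\})\times J)$ tends to zero. Hence there are
$\eps,\delta>0$ and an event $B\subset\{\Delta_1=1\}$ of positive probability
on which $\kappa(O;I\times J)\le-\eps$ for all intervals $I\ni Z_1$ of length
at most $\delta$.

With $\beta,\eta>0$ to be chosen, put $k=\lfloor\beta\log n\rfloor$ and
$M=\lceil n/(\eta k)\rceil$. Cut $(0,1]$ into $M$ equal intervals $I$, and set
\[p_I=\Pr(B\cap\{Z_1\in I\}),\qquad \nu_I=\E|\kappa|(O;I\times J).\]
We have $\sum p_I=\Pr(B)$, $p_I\le K/M$ and $\sum\nu_I\le K$. So there are
$c_0,K_0$, not depending on $\beta$ or $\eta$, such that at least $c_0M$ of
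the intervals satisfy
\[c_0/M\le p_I\le K_0/M,\qquad \nu_I\le K_0/M.\]
Take $\eta=\eps/(8K_0)$. For large $n$ we have $\eta k/2\le n/M\le\eta k$.

Fix one of these intervals. The probability that exactly $k$ observations fall
in $B\cap\{Z_1\in I\}$ is at least $(np_I/k)^k(1-p_I)^n\ge\gamma^k$, for a
constant $\gamma\in(0,1)$ that does not depend on $\beta$. Given this event,
those observations contribute at most $-\eps k$ to $nL_n(I\times J)$. The
contribution of the others has expected absolute value at most
$n\nu_I/(1-p_I)\le\eps k/4$. By Markov's inequality,
\[\Pr\{nL_n(I\times J)\le-\eps k/2\}\ge\gamma^k/2.\]

Choose $\beta$ so small that $\gamma^k\ge n^{-1/4}$, and let
\[\Phi=\sum_I\{-nL_n(I\times J)-\eps k/4\}_+.\]
Then $\E\Phi\ge cMk\,n^{-1/4}\ge c\,n^{3/4}$. Replacing $O_i$ by $O_i'$ changes
$\Phi$ by at most $|\kappa|(O_i;\T^2)+|\kappa|(O_i';\T^2)$, so
$\Var\,\Phi\le Kn$ by the Efron--Stein inequality. Hence $\Pr(\Phi>0)\to1$.
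When $\Phi>0$, some rectangle $I\times J$ has $L_n$-mass below $-\eps k/(4n)$.
This mass is a signed sum of at most four values of the survival function, and
therefore $d(L_n)\ge\eps k/(16n)$. \qed

\smallskip
For a regular kernel there is only one way to escape this bound.

\begin{thm}\label{rig}
Let $\kappa$ be regular, and suppose that $\ell_1$ and $\ell_2$ are almost
surely positive measures. Then almost surely
\begin{equation}\label{cc}
\ell_1(O;\cdot)=\Delta_1w\,\delta_{T_2},\qquad
\ell_2(O;\cdot)=\Delta_2w\,\delta_{T_1}.
\end{equation}
Moreover, for some $j$ and some interval $I\subset(0,1]$, the variance of
$\kappa(O;\{t\colon t_j\in I\})$ is strictly larger than the asymptotic
variance of the Kaplan--Meier estimator of $P\{T_j\in I\}$.
\end{thm}

\pf
Write $O(t,y)$ for the observation produced by $T=t$ and $C=y$. Countably many
quadrants determine a signed measure on $\T^2$. So by (\ref{reg}), for almost
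every $t$, we have $\int\kappa(O(t,y);\cdot)\,G(\d y)=\delta_t$ as measures.
We restrict this identity to the line $\{t_1\}\times\T$, where $t_1\le1$.

For $t_1>y_1$ the observation $O(t,y)$ does not depend on $t_1$, and its
measure charges at most countably many vertical lines. By Fubini's theorem,
for almost every $t$ the values $y_1<t_1$ contribute nothing. Thus
\begin{equation}\label{line}
\int\ell_1(O(t,y);\cdot)\,G(\d y)=\delta_{t_2}
\quad\text{for almost every $t$ with }t_1\le1.
\end{equation}
Since $\ell_1\ge0$, it follows that $\ell_1(O;\cdot)$ is almost surely
concentrated at $T_2$. If $\Delta_1=1$ and $D_2=0$, then $T_2$ is not
degenerate given $O$, so $\ell_1(O;\cdot)=0$. The event $\Delta_1=D_2=1$ has
probability $\bar G(T_1,T_2\wedge1)$ given $T$, and on it $O$ is a function of
$T$. Now (\ref{line}) gives the first half of (\ref{cc}). The second half is
symmetric.

By (A) we may suppose that $\Pr(C_2<1)>0$. Let $I$ run over the $2^m$ dyadic
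intervals of length $2^{-m}$. For a finite signed measure $\nu$ on $(0,1]$, the
sum $\sum_I\nu(I)^2$ converges to the sum of the squared atoms of $\nu$. Also
$\sum_IP(I\times\T)^2\to0$. Fatou's lemma therefore gives
\begin{equation}\label{qv}
\liminf_{m\to\infty}\sum_I\Var\,\kappa(O;I\times\T)\ge\E(\Delta_1w^2)
=\int_{t_1\le1}\frac{P(\d t)}{\bar G(t_1,t_2\wedge1)}.
\end{equation}
On $(0,1]$ the Kaplan--Meier influence function consists of a bounded density
and one atom, of size $\Delta_1/\bar G(Z_1,0)$; put $t=0$ in Lemma~\ref{lin}
below. By dominated convergence the corresponding sum for it tends to
$\int_{t_1\le1}P(\d t)/\bar G(t_1,0)$. This is strictly less than the right
side of (\ref{qv}), because $\bar G(t_1,1)<\bar G(t_1,0)$ for small $t_1$.
\qed

\begin{cor}\label{tri}
Let $P_n$ be a proper estimator and $\kappa$ a regular kernel, with
$\|P_n-L_n\|=o_P((\log n)/n)$. Then the conclusions of Theorem~\ref{rig} hold.
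In particular $P_n$ does not have Kaplan--Meier margins, even to first order.
\end{cor}

This is immediate from the two theorems. Relation (\ref{cc}) says that a
failure seen in one coordinate receives no mass at its own time unless the
other coordinate is also known. This is the sense in which positivity forces a
loss of data. The case does occur: if $G$ is known, then
$\sum w_i\delta_{T_i}/\sum w_i$ is proper, with kernel $w\delta_T+(1-w)P$ and
remainder $O_P(1/n)$.

\section{Reweighting the uncensored pairs}

\noindent
Let $Q=(0,1]^2$. We call a kernel {\it standard} if
\begin{equation}\label{std}
\kappa(O;\cdot)=\frac{\Delta_1\Delta_2}{\bar G(Z)}\,\delta_Z
+\Delta_1\,\delta_{Z_1}\times(\psi_1\mu)
+\Delta_2\,(\psi_2\mu)\times\delta_{Z_2}+\psi_0\,(\mu\times\mu),
\end{equation}
where the densities $\psi_1(O;y)$, $\psi_2(O;x)$ and $\psi_0(O;x,y)$ are
measurable and uniformly bounded. They may have either sign.

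\begin{thm}\label{up}
Let $\kappa$ be standard and $0<\eps<1$. There is $K$ such that, with
probability tending to one, some probability measure $F$ on $\T^2$ satisfies
$\|L_n-F\|\le K(\log n)/n$ and
\[F|_Q=\sum_{i=1}^n\Delta_{1,i}\Delta_{2,i}\,v_i\,\delta_{\tilde Z_i},
\qquad |n\bar G(\tilde Z_i)v_i-1|\le\eps.\]
\end{thm}

We first outline the proof. On $Q$, the measure $L_n$ is a weighted sum of the
uncensored pairs plus a signed noise of mean zero. We average the noise over a
grid of mesh about $(\log n)/n$, which turns it into a small function $u$. We
then imitate $u$ by changing the weights in one batch of uncensored pairs. The
sampling error so made splits into a negligible part and a much smaller
function $u'$, which is passed to a fresh batch, and so on. The main task is to
find a norm in which $u'$ is smaller than $u$ with no loss of logarithms.

\subsection{Two tools}

The first is a pair of known inequalities, in the form we need.

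\begin{lem}\label{conc}
Given $K$ and $0<\theta\le1$, there is $\Gamma$ with the following property.
Let $n\ge2$ and $L\ge\Gamma\log n$, and let $Y_1,\ldots,Y_N$ be independent
copies of an element $Y$ of a separable Hilbert space. Suppose that either
\begin{enumerate}
\item[(a)] $N\,\E\|Y\|^q\le q!\,K^qL$ for all integers $q\ge2$; or
\item[(b)] $\|Y\|\le K$, $N\,\E\|Y\|^2\le KL\log n$, and
$N\,\E\langle Y,h\rangle^2\le KL$ for all unit vectors $h$.
\end{enumerate}
Then $W=\|\sum_i(Y_i-\E Y_i)\|$ satisfies $\Pr(W>\theta L)\le n^{-5}$.
\end{lem}

\pf
Under (a), Bernstein's inequality in Hilbert space (Pinelis, 1994,
Theorem~3.3) bounds the probability by $2\exp(-c\theta^2L)$. Under (b),
Talagrand's inequality in the form of Bousquet (2002) gives
$W\le2\E W+(2KLx)^{1/2}+3Kx$ with probability at least $1-e^{-x}$. Take
$x=5\log n$ and use $\E W\le(KL\log n)^{1/2}$. \qed

\smallskip
The second tool is geometric. Dyadic intervals are taken open on the left. Fix
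$m\ge1$ and $a=2^{-m}$. Let $A_i$ and $B_i$ be the operators on $L_2(Q)$ that
average over dyadic intervals of length $2^{-i}$ in the first and second
coordinate, with $A_{-1}=0$. Then
\[\Pi=\sum_{i=0}^m(A_i-A_{i-1})B_{m-i}\]
is the orthogonal projection on the span of the indicators of dyadic
rectangles of area $a$; this is the construction of Smolyak (1963). We write
$\Pi(z,z')$ for its integral kernel.

For $z,z'\in Q$, let $d_j(z,z')$ be the largest $i\le m$ such that $z_j$ and
$z'_j$ lie in the same dyadic interval of length $2^{-i}$. Define
\[r(z,z')=d_1(z,z')+d_2(z,z')-m,\qquad g(r)=\min(2^{r/4},2^{2r}),\qquad
\omega_z(z')=g(r(z,z')).\]
These quantities, and $\Pi(z,\cdot)$, depend on $z$ only through the square of
the $a\times a$ grid in which it lies. Let $e_z$ be the indicator of
$(0,z_1]\times(0,z_2]$.

\begin{lem}\label{geo}
With an absolute constant $K$, the following hold for all $z,z'\in Q$.
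\begin{enumerate}
\item[(i)] $a|\Pi(z,z')|\le\{r(z,z')+2\}_+$. If $z$ is a grid point, the same
bound holds for $|(e_z-\Pi e_z)(z')|$.
\item[(ii)] $\int\omega_z\le Kma$.
\item[(iii)] $\int\omega_z\omega_{z'}\le Ka\{1+r(z,z')_+\}$.
\item[(iv)] $\|\Pi(\omega_z^{1/2}h)\|_2\le K\|h\|_2$ for all $h\in L_2(Q)$.
\end{enumerate}
\end{lem}

The proof is in the appendix. We shall also use the elementary bound
\begin{equation}\label{mom}
(r+2)_+^q\le q!\,K^qg(r),\qquad q\ge2.
\end{equation}
For a bounded function $u$ on $Q$ define
\[[u]_m=\max\Big\{\|u\|_\infty,\
\sup_z\Big(a^{-1}\int\omega_zu^2\Big)^{1/2}\Big\}.\]
By (ii), a bound $[u]_m\le1$ asks that $u$ be at most 1 everywhere and have
mean square of order $1/m$ under each weight $\omega_z$. Lowering $m$ by one
changes $r$ by at most one, and $g(r+1)\le4g(r)$. Hence
\begin{equation}\label{level}
[u]_{m-1}\le2[u]_m.
\end{equation}
We identify a function with the measure that has it as density. For a measure
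$\nu$ on $Q$ we put $\|\nu\|_Q=\sup_z|\nu(e_z)|$, so that
$\|\nu\|\le4\|\nu\|_Q$. A {\it strip} is a row or column of the $a\times a$
grid.

\subsection{Smoothing the noise}

Let $\kappa'$ be the restriction to $Q$ of the last three terms in
(\ref{std}). The first term has mean $P|_Q$, so $\E\kappa'=0$. For a fixed set
$\mathcal A\subset\{1,\ldots,n\}$, let
$\sigma=n^{-1}\sum_{i\in\mathcal A}\kappa'(O_i;\cdot)$. Let $u$ be the density
obtained by spreading $\sigma$ evenly over each grid square.

\begin{lem}\label{start}
For each $\theta>0$ there is $\Gamma$ such that, if $na\ge\Gamma\log n$, then
with probability $1-O(n^{-2})$ we have $[u]_m\le\theta$ and
$\|\sigma-u\|_Q\le Ka$.
\end{lem}

\pf
Put $L=na$. There are at most $n^2$ grid squares, and $m\le\log_2n$. For a grid
interval $I$ we have $\Pr(\Delta_j=1,Z_j\in I)\le Ka$. By Lemma~\ref{conc}(a),
every grid interval contains at most $KL$ observed failures of either
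coordinate, except with probability $O(n^{-2})$. Then $|\sigma|$ and $|u|$ give
mass at most $Ka$ to every strip. Since $\sigma(e_z)=u(e_z)$ at grid points,
$\|\sigma-u\|_Q\le Ka$.

As $\E\kappa'=0$, we may centre the three terms of $\kappa'$ separately. By
Hoeffding's inequality, the part of $u$ that comes from $\psi_0$ is uniformly
at most $K\{(\log n)/n\}^{1/2}$, except with probability $O(n^{-2})$. Its norm
$[\,\cdot\,]_m$ then tends to zero, by Lemma~\ref{geo}(ii). The other two parts
are symmetric, and we treat the one that comes from $\psi_1$. It equals
$L^{-1}\sum_{i\in\mathcal A}(\phi_i-\E\phi_i)$, where
\[|\phi_i|\le K\Delta_{1,i}\one_{\Sigma_i}\]
and $\Sigma_i$ is the vertical strip containing $\tilde Z_i$. Lemma~\ref{conc}(a),
applied on each grid square, makes its supremum at most $\theta/3$.

Now fix $z$ and put $Y=a^{-1/2}\omega_z^{1/2}\phi$. The indicator of a strip
$\Sigma$ is in the range of $\Pi$, so the adjoint of Lemma~\ref{geo}(iv) gives
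$\int_\Sigma\omega_z\le Ka$. Thus $\|Y\|_2\le K$. Summing over the vertical
strips,
\[n\,\E\|Y\|_2^2\le Kn\sum_\Sigma\int_\Sigma\omega_z\le KmL,\]
and for $\|h\|_2=1$,
\[n\,\E\langle Y,h\rangle^2
\le Kn\sum_\Sigma\Big(\int_\Sigma\omega_z^{1/2}|h|\Big)^2
\le KL\,\|\Pi(\omega_z^{1/2}|h|)\|_2^2\le KL.\]
Lemma~\ref{conc}(b) and a union bound over $z$ show that the second term in
the norm $[\,\cdot\,]_m$ of this part is also at most $\theta/3$. \qed

\subsection{One batch}

The uncensored pairs have subdensity $p=f\bar G$ on $Q$, and $p\ge p_0>0$ by
(A). Given a bounded nonrandom function $u$ and a batch of $N$ observations,
let
\[\nu=\frac1N\sum_{i=1}^N\Delta_{1,i}\Delta_{2,i}
\frac{u(\tilde Z_i)}{p(\tilde Z_i)}\,\delta_{\tilde Z_i},\qquad
\xi=u-\nu,\qquad u'(z)=\int\Pi(z,z')\,\xi(\d z').\]
Note that $\E\xi=0$.

\begin{lem}\label{step}
There are $\Gamma$ and $K$, depending only on $p_0$, such that if $N\le n$ and
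$Na\ge\Gamma\log n$, then with probability $1-O(n^{-2})$
\[[u']_m\le[u]_m/16,\qquad \|u-\nu-u'\|_Q\le Ka\,[u]_m.\]
\end{lem}

\pf
We may take $[u]_m=1$. Put $L=Na$. Suppose that
$|\phi|\le\{r(z,\cdot)+2\}_+$ for some $z$. By (\ref{mom}), for $q\ge2$,
\begin{equation}\label{bern}
N\,\E\Big|\Delta_1\Delta_2\frac{u\phi}{p}(Z)\Big|^q
\le q!\,K^qN\int\omega_zu^2\le q!\,K^qL.
\end{equation}
So by Lemma~\ref{conc}(a), $|\xi(\phi)|\le a/16$ except with probability
$n^{-5}$. Lemma~\ref{geo}(i) allows two choices of $\phi$. The choice
$\phi=a\Pi(z,\cdot)$ gives $\|u'\|_\infty\le1/16$. The choice
$\phi=e_z-\Pi e_z$ gives $|(\xi-u')(e_z)|\le a/16$ at grid points. By
Lemma~\ref{conc}(a) again, $|\nu|$ gives mass at most $2a$ to every strip, and
the same is true of $|u|$ and $|u'|$. This extends the last bound from grid
points to all $z$, with $Ka$ in place of $a/16$.

It remains to bound $\int\omega_zu'^2$. Fix $z$ and consider the random element
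\[Y=a^{1/2}\,\Delta_1\Delta_2\,\frac{u(Z)}{p(Z)}\;\omega_z^{1/2}\,\Pi(Z,\cdot)\]
of $L_2(Q)$. Then $a^{-1/2}\omega_z^{1/2}u'=-L^{-1}\sum_i(Y_i-\E Y_i)$. By
Lemma~\ref{geo}(i) and (\ref{mom}), $a^2\Pi(z',\cdot)^2\le K\omega_{z'}$ for
every $z'$. So Lemma~\ref{geo}(iii) yields
\begin{equation}\label{size}
\|Y\|_2^2\le K\Delta_1\Delta_2\,u(Z)^2\{1+r(z,Z)_+\}.
\end{equation}
Split $Y$ according to the sign of $r(z,Z)$. By (\ref{size}), the part
$Y\one\{r(z,Z)\ge0\}$ satisfies condition (a) of Lemma~\ref{conc}, exactly as
in (\ref{bern}).

The part $Y\one\{r(z,Z)<0\}$ is bounded, again by (\ref{size}). Using
$[u]_m=1$ in the inner integral and then Lemma~\ref{geo}(ii), we get
\begin{align*}
N\,\E\|Y\|_2^2
&\le\frac{L}{p_0}\int\omega_z(z')\int\Pi(z',z'')^2u(z'')^2\,\d z''\,\d z'\\
&\le\frac{KL}{a}\int\omega_z\le KmL.
\end{align*}
For $\|h\|_2=1$, Lemma~\ref{geo}(iv) gives
\[N\,\E\langle Y,h\rangle^2\le(L/p_0)\,\|\Pi(\omega_z^{1/2}h)\|_2^2\le KL.\]
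So this part satisfies condition (b). Apply Lemma~\ref{conc} to both parts
with $\theta=1/32$, and take a union bound over the grid. \qed

\subsection{Proof of Theorem \ref{up}}

Let $\theta=\eps p_0/8$. Take $\Gamma$ large enough for Lemmas~\ref{start} and
\ref{step} and for the use of Lemma~\ref{conc} below. Choose $a=2^{-m}$ with
$8\Gamma\log n\le na<16\Gamma\log n$.

Divide the sample into two halves. Lemma~\ref{start} replaces the noise
$\sigma$ of the first half by a function $u_1$ with $[u_1]_m\le\theta$. In the
second half choose disjoint batches of sizes
\[N_k=\lceil n2^{-k-2}\rceil,\qquad
1\le k\le k^*=\lceil\tfrac13\log_2n\rceil.\]
Put $m_k=m-k+1$ and $a_k=2^{-m_k}$, so that $N_ka_k\ge\Gamma\log n$. Apply
Lemma~\ref{step} to $u_k$ and the $k$th batch at level $m_k$, conditionally on
the first half and the earlier batches. Call the outputs $\nu_k$ and
$u_{k+1}$. By (\ref{level}), with probability tending to one,
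\[[u_k]_{m_k}\le8^{1-k}\theta,\qquad
\|u_k-\nu_k-u_{k+1}\|_Q\le Ka_k8^{1-k}=Ka\,4^{1-k}\]
at every step, and $\|u_{k^*+1}\|_\infty\le1/n$. Summing over $k$,
\[\Big\|\sigma-\sum_k\nu_k\Big\|_Q\le Ka.\]
The measure $\nu_k$ sits on the uncensored pairs of the $k$th batch. Each of
its atoms has absolute value at most $8^{1-k}\theta/(N_kp_0)\le\eps/n$.

Repeat this with the two halves interchanged, and add all the $\nu_k$ to
$n^{-1}\sum_i\Delta_{1,i}\Delta_{2,i}\delta_{\tilde Z_i}/\bar G(\tilde Z_i)$.
Each pair belongs to at most one batch, and $\bar G\le1$. The result is
therefore a positive measure on $Q$, of the stated form, within $Ka$ of
$L_n|_Q$.

We turn to the edges. For a grid interval $I$, the variable
$\kappa(O;I\times\{\infty\})$ has mean at least $ca$ and absolute value at most
$K(\Delta_1\one\{Z_1\in I\}+a)$. By Lemma~\ref{conc}(a), with probability
tending to one, all the sets $I\times\{\infty\}$ have positive $L_n$-mass and
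total variation at most $Ka$. Move the mass of each to its right endpoint, and
treat $\{\infty\}\times(0,1]$ in the same way. This costs at most $Ka$. Finally,
the $L_n$-mass of $(\infty,\infty)$ converges to a positive number. Adjust it by
at most $Ka$ to make the total mass one. \qed

\section{The Dabrowska estimator}

\noindent
Among the pairs with $Z_1\ge u$ and $Z_2\ge v$, let $\alpha_1(u,v)$,
$\alpha_2(u,v)$ and $\alpha_{12}(u,v)$ be the proportions with an observed
first failure at $u$, an observed second failure at $v$, and both. Dabrowska's
estimator is
\[\hat S_n(s,t)=\prod_{u\le s}\{1-\alpha_1(u,0)\}
\prod_{v\le t}\{1-\alpha_2(0,v)\}
\prod_{u\le s,\,v\le t}
\frac{1-\alpha_1-\alpha_2+\alpha_{12}}{(1-\alpha_1)(1-\alpha_2)}.\]
Let $\hat P_n$ be the signed measure on $\T^2$ with this survival function.
Its influence function is known (Dabrowska, 1989; Gill, van der Laan and
Wellner, 1995), but we need a sharp bound on the remainder.

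Put $h_1=-\partial_1S/S$, $h_2=-\partial_2S/S$ and $h_{12}=f/S$, which are
bounded by (A). Let $\chi(O;s,t)=\chi_1+\chi_2+\chi_{12}$, where
\begin{align*}
\chi_1&=\int_0^{s\wedge Z_1}\frac{h_1}{H}(u,0)\,\d u
-\Delta_1\one\{Z_1\le s\}\Big\{\frac1{H(Z_1,0)}
+\int_0^{t\wedge Z_2}\frac{h_2}{H}(Z_1,v)\,\d v\Big\},\\
\chi_{12}&=\frac{\Delta_1\Delta_2\one\{Z_1\le s,Z_2\le t\}}{H(Z)}
+\int_0^{s\wedge Z_1}\!\int_0^{t\wedge Z_2}
\frac{2h_1h_2-h_{12}}{H}(u,v)\,\d v\,\d u,
\end{align*}
and $\chi_2$ is $\chi_1$ with the coordinates interchanged.

\begin{lem}\label{lin}
The formula
$\kappa(O;(s,\infty]\times(t,\infty])=S(s,t)\{1+\chi(O;s,t)\}$
defines a standard kernel, and for this kernel $\|\hat P_n-L_n\|=O_P(1/n)$.
\end{lem}

\pf
Let $H_n(u,v)$ be the proportion of pairs at risk at $(u,v)$. We have
$\sup|H_n-H|=O_P(n^{-1/2})$, so we may work on the event
$H_n(1,1)\ge H(1,1)/2$. Failure times are not tied, so each $\alpha$ is then at
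most $K/n$. The logarithm of a factor in the double product is
$\alpha_{12}-\alpha_1\alpha_2$ plus an error. The error is $O(n^{-2})$ at the
uncensored pairs, and $O(n^{-3})$ at the other factors different from one, of
which there are at most $n^2$. Hence, uniformly,
\[\log\hat S_n(s,t)=-\sum_{u\le s}\alpha_1(u,0)-\sum_{v\le t}\alpha_2(0,v)
+\sum_{u\le s,\,v\le t}(\alpha_{12}-\alpha_1\alpha_2)+O(1/n).\]
The sum of the products $\alpha_1\alpha_2$ is
\[\frac1{n^2}\sum_{i,j}
\frac{\Delta_{1,i}\Delta_{2,j}\one\{Z_{2,i}\ge Z_{2,j},\,Z_{1,j}\ge Z_{1,i}\}}
{H_n(Z_{1,i},Z_{2,j})^2}\,\one\{Z_{1,i}\le s,\,Z_{2,j}\le t\},\]
and the other three sums are single averages with $H_n$ in the denominator.
Replace $1/H_n$ by $2/H-H_n/H^2$, and $1/H_n^2$ by $3/H^2-2H_n/H^3$. The error
is $O_P(1/n)$.

Each sum is now a V-statistic of order at most three, and its diagonal terms
contribute $O(1/n)$. Its summand is a fixed bounded function multiplied by the
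indicator of an orthant indexed by $(s,t)$. Such a class of functions is
Euclidean. For a bounded Euclidean class, the component of order $j$ in the
Hoeffding decomposition is uniformly $O_P(n^{-j/2})$; see Sherman (1994,
Corollary~4 and Lemma~6). So only the means and the first order projections
matter.

To compute them, use
$\Pr(Z_1\in\d u,\Delta_1=1,Z_2\ge v)=(Hh_1)(u,v)\,\d u$, its mirror image, and
$p=Hh_{12}$. The means add up to
\[-\int_0^sh_1(u,0)\,\d u-\int_0^th_2(0,v)\,\d v
+\int_0^s\!\int_0^t(h_{12}-h_1h_2)=\log S(s,t),\]
and the first order projections add up to $n^{-1}\sum_i\chi(O_i;s,t)$. In
particular $\E\chi=0$, and this average is uniformly $O_P(n^{-1/2})$. Taking
exponentials gives the bound on the remainder.

The total mass is one because $\chi(O;0,0)=0$. Apart from the indicators, every
factor of $S(1+\chi)$ is a sum of constants and indefinite integrals of
functions bounded uniformly in $O$. The product rule therefore gives the form
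(\ref{std}). The only atom in $Q$ comes from the double indicator, and its size
is $\Delta_1\Delta_2S(Z)/H(Z)=\Delta_1\Delta_2/\bar G(Z)$. \qed

\begin{thm}\label{dab}
There are constants $0<c<K<\infty$ such that
\[\Pr\Big\{c\,\frac{\log n}{n}\le d(\hat P_n)\le K\,\frac{\log n}{n}\Big\}\to1.\]
The upper bound is achieved by a distribution whose mass in $Q$ lies on the
uncensored pairs, with weights as in Theorem~\ref{up}.
\end{thm}

\pf
The upper bound follows from Theorem~\ref{up} and Lemma~\ref{lin}. For the
lower bound we may suppose that $\Pr(C_2<1)>0$. If $\Delta_1=\Delta_2=1$, the
jump of $s\mapsto S(s,1)\{1+\chi(O;s,1)\}$ at $Z_1$ gives
\[\ell_1(O;\{\infty\})=S(Z_1,1)\Big\{\frac1{H(Z_1,0)}
+\int_0^{Z_2}\frac{h_2}{H}(Z_1,v)\,\d v-\frac1{H(Z)}\Big\}.\]
Now $h_2/H=\bar G^{-1}\partial_2(1/S)$, and $\bar G(Z_1,v)\ge\bar G(Z)$ for
$v\le Z_2$. Therefore
\[\ell_1(O;\{\infty\})\le\frac{S(Z_1,1)}{S(Z_1,0)}
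\Big\{\frac1{\bar G(Z_1,0)}-\frac1{\bar G(Z)}\Big\}.\]
This is negative when $Z_1$ is near 0 and $Z_2$ is near 1, which has positive
probability. Theorem~\ref{low} and Lemma~\ref{lin} complete the proof. \qed

\smallskip
The construction in Section 3 involves $P$ and $G$, but it is needed only to
show existence. Move each coordinate of the mass of $F$ up to the next observed
failure time, or to $\infty$ if there is none. This fixes the uncensored pairs.
It does not increase the distance to $\hat P_n$, since $\hat S_n$ is constant
between failure times. So it is enough to minimize $\|\hat P_n-F\|$ over
distributions on the uncensored pairs, the points $(Z_{1,i},\infty)$ and
$(\infty,Z_{2,i})$ at observed failures, and $(\infty,\infty)$. This is a linear
program with at most $3n+1$ weights. Its solution is a proper estimator within
$K(\log n)/n$ of Dabrowska's, with probability tending to one. It therefore has
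the same limit process and asymptotic confidence bands.

Exact Kaplan--Meier margins can also be kept, if the restriction on the support
is dropped. Take a copula of the solution and insert the Kaplan--Meier margins.
A copula is Lipschitz with constant one in each argument, so the distance to
$\hat P_n$ is at most tripled.

\section{Efficient estimators}

\noindent
Let $Ah=\E\{h(T)\mid O\}$ be the score operator, and let $\I=A^*A$ be the
information operator on $L_2(P)$. Whether or not $G$ is known, the efficient
influence function for $P(B)$ is $\kappa_*(O;B)-P(B)$, where
\[\kappa_*(O;B)=A\,\I^{-1}\one_B.\]
Every efficient estimator is asymptotically linear with this influence
function; see van der Laan (1996) and van der Vaart (1998, Ch.~25).

\begin{lem}\label{effstd}
$\kappa_*$ is a regular standard kernel.
\end{lem}

\pf
Call an operator {\it vertical} if it has the form
$h\mapsto\int k(x,y,y')h(x,y')\,\mu(\d y')$ with $k$ bounded, and define
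{\it horizontal} operators likewise. Call it {\it planar} if it has a bounded
integral kernel with respect to $\mu\times\mu$. The product of a vertical and a
horizontal operator is planar. By the Cauchy--Schwarz inequality, $RMR'$ is
planar whenever $R$ and $R'$ are planar and $M$ is bounded on $L_2(P)$. The
analogous statement holds line by line.

Splitting $\I h=\E\{Ah\mid T\}$ according to $(D_1,D_2)$ gives
\[\I=b+U_1+U_2+U_0.\]
Here $b$ is multiplication by $\bar G(t_1\wedge1,t_2\wedge1)\ge G\{(1,1)\}$,
while $U_1$ is vertical, $U_2$ is horizontal and $U_0$ is planar. Their
integral kernels are bounded because $f$ is bounded below and every censored
half-line contains the value $\infty$. Each $U_j$ is an average of orthogonal
projections, and so is positive semidefinite; for $U_1$ and $U_2$ this holds
on each line. Thus $\I$ has a bounded inverse, and $b+U_1$ and $b+U_2$ have
uniformly bounded inverses on their lines. For $j=1,2$ we have
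$(b+U_j)^{-1}=b^{-1}+V_j$, where
\[V_j=-b^{-1}U_jb^{-1}+b^{-1}U_j(b+U_j)^{-1}U_jb^{-1}.\]
So $V_1$ is vertical and $V_2$ is horizontal.

Put $M=b^{-1}+V_1+V_2$. Then $\I M=1+R$, where $R=U_1V_2+U_2V_1+U_0M$ is
planar. Combining $\I^{-1}=M-\I^{-1}R$ with its adjoint gives
\[\I^{-1}=M-MR+R^*\I^{-1}R=b^{-1}+V_1+V_2+V_0,\]
with $V_0$ planar. Finally, $A$ averages over the censored coordinates with a
bounded density with respect to $\mu$. Applying it to $\I^{-1}\one_B$ gives
(\ref{std}); masses at $\infty$ are absorbed in the bounded densities. The
identities $\I1=1$ and $A^*A\I^{-1}\one_B=\one_B$ give total mass one and
(\ref{reg}). \qed

\begin{thm}\label{eff}
Let $L_n^*=n^{-1}\sum_i\kappa_*(O_i;\cdot)$. There are $0<c<K<\infty$ such
that, with probability tending to one,
\[c(\log n)/n\le d(L_n^*)\le K(\log n)/n.\]
In particular every proper efficient estimator has remainder at least
$c(\log n)/n$, with probability tending to one.
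\end{thm}

\pf
The upper bound is Theorem~\ref{up}. Suppose that both line measures of
$\kappa_*$ were almost surely positive. Then by Theorem~\ref{rig} the
Kaplan--Meier estimator, which is regular, would beat the efficiency bound on
some interval. This is impossible, so Theorem~\ref{low} applies. \qed

\smallskip
A posterior mean is proper for every prior, whether the full likelihood is
used or only a part of it. So the lower bound applies to every efficient Bayes
estimator. The upper bound in Theorem~\ref{eff} concerns $L_n^*$, which depends
on $P$ and $G$. We do not claim that an efficient estimator with so small a
remainder can be computed from the data alone.

\section{Two examples}

\noindent
Suppose first that $T_1$ and $T_2$ are independent and that $C_1=1$. Let
$C_2=1$ with probability $\pi$, and $C_2=y<1$ otherwise. The first lifetime is
then never censored during follow-up, and its Kaplan--Meier estimator is the
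empirical distribution. Yet no estimator covered by Corollary~\ref{tri} can have
this margin. By (\ref{qv}), its variances summed over short intervals exceed
those of the empirical distribution, in the limit, by a factor of at least
\[P\{T_2\le y\}+P\{T_2>y\}/\pi.\]
The factor is large when $\pi$ is small, although the censoring affects only
the other, independent, coordinate.

Next take the four observations of Dabrowska (1988) that Ghosh et al.~(2006)
use as an illustration. In the form $(Z_1,Z_2,\Delta_1,\Delta_2)$ they are
\[(.51,.02,1,1),\quad(.11,.62,1,0),\quad(.24,.24,0,0),\quad(.68,.68,1,1).\]
Dabrowska's estimate has $\hat S_n(.51,0)=3/8$ and $\hat S_n(.51,.02)=1/2$.
Every proper survival function is therefore at distance at least $1/16$ from
it. The last column of the table attains this distance.

\medskip
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Mass at & Dabrowska & A nearest proper estimate\\ \hline
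$(.11,.68)$ & $1/4$ & $1/4$\\
$(.51,.02)$ & $3/8$ & $5/16$\\
$(.68,.02)$ & $-1/8$ & $0$\\
$(.68,.68)$ & $1/2$ & $7/16$\\ \hline
\end{tabular}
\end{center}

\section{Appendix}

\noindent
We prove Lemma~\ref{geo}. Fix $z$, and for $0\le i,j\le m$ let $\Omega_{ij}$ be
the set of $z'$ with $d_1(z,z')=i$ and $d_2(z,z')=j$. It lies in a rectangle
with sides $2^{-i}$ and $2^{-j}$. Its area is thus at most $a2^{-r}$, where
$r=i+j-m$.

\smallskip
(i) The integral kernel of $(A_i-A_{i-1})B_{m-i}$ is bounded by $1/a$. It
vanishes at $(z,z')$ unless $m-d_2\le i\le d_1+1$, and there are at most
$(r+2)_+$ such $i$. If $z$ is a grid point, then $A_me_z=e_z$, so
\[e_z-\Pi e_z=\sum_{i=0}^m(A_i-A_{i-1})(1-B_{m-i})e_z.\]
The indicator of $(0,z_j]$ is constant on each dyadic interval that does not
contain $z_j$. Hence the $i$th term, which is bounded by one, vanishes at $z'$
under the same condition.

\smallskip
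(ii) Each value of $r$ arises from at most $m+1$ pairs $(i,j)$, and
$\sum_rg(r)2^{-r}$ is finite.

\smallskip
(iii) Classify a third point by its indices $(i,j)$ relative to $z$ and
$(i',j')$ relative to $z'$. Necessarily $i\wedge i'\le d_1(z,z')$ and
$j\wedge j'\le d_2(z,z')$. Put
\[\rho=i\wedge i'+j\wedge j'-m,\qquad \tau=|i-i'|+|j-j'|.\]
The class has area at most $a2^{-\rho-\tau}$. We have $g(r)\le2^{\lambda r}$
for all $r$, both for $\lambda=1/4$ and for $\lambda=3/4$. So on this class
$\omega_z\omega_{z'}\le2^{\lambda(2\rho+\tau)}$. With the better of the two
values of $\lambda$, the class contributes at most $a2^{-|\rho|/2-\tau/4}$ to
the integral.

For given $\rho$ there are at most $\{r(z,z')-\rho+1\}_+$ choices of
$(i\wedge i',j\wedge j')$. The sum of $2^{-\tau/4}$ over $i-i'$ and $j-j'$ is
bounded. Thus
\[\int\omega_z\omega_{z'}\le Ka\sum_\rho\{r(z,z')-\rho+1\}_+2^{-|\rho|/2}
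\le Ka\{1+r(z,z')_+\}.\]

\smallskip
(iv) Where $r<0$ we have $\omega_z\le1$, so we may assume that $h$ vanishes
there. Let $E_l=A_lB_{m-l}$. The summands of $\Pi$ are mutually orthogonal
projections, and the range of the $l$th lies in that of $E_l$. Therefore
$\|\Pi\phi\|_2^2\le\sum_l\|E_l\phi\|_2^2$ for every $\phi$.

For $r\ge0$, let $h_{i,r}$ be the restriction of $h$ to $\Omega_{ij}$, where
$j=r+m-i$. A rectangle with sides $2^{-l}$ and $2^{l-m}$ has at most a fraction
$2^{-k}$ of its area in $\Omega_{ij}$, where
\[k=(i-l)_++(r-i+l)_+\ge\max(r,|i-l|)\ge\tfrac34r+\tfrac14|i-l|.\]
By the Cauchy--Schwarz inequality,
$\|E_lh_{i,r}\|_2\le2^{-k/2}\|h_{i,r}\|_2$. Since $\omega_z^{1/2}=2^{r/8}$ on
$\Omega_{ij}$,
\[\|E_l(\omega_z^{1/2}h)\|_2
\le\sum_{i}\sum_{r\ge0}2^{-r/4-|i-l|/8}\,\|h_{i,r}\|_2.\]
This matrix, with rows indexed by $l$ and columns by $(i,r)$, has bounded row
and column sums. Schur's test gives
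\[\sum_l\|E_l(\omega_z^{1/2}h)\|_2^2\le K\sum_{i,r}\|h_{i,r}\|_2^2
=K\|h\|_2^2.\]
\qed

\bigskip
\centerline{\bf References}
\medskip
\def\rf#1{\par\noindent\hangafter=1\hangindent=20pt #1\par\smallskip}

\rf{[1] Bousquet, O. (2002). A Bennett concentration inequality and its
application to suprema of empirical processes. {\sl Comptes Rendus
Math\'ematique} {\bf 334}, 495--500.}

\rf{[2] Burke, M.D. (1988). Estimation of a bivariate distribution function
under random censorship. {\sl Biometrika} {\bf 75}, 379--382.}

\rf{[3] Dabrowska, D.M. (1988). Kaplan--Meier estimate on the plane.
{\sl Annals of Statistics} {\bf 16}, 1475--1489.}

\rf{[4] Dabrowska, D.M. (1989). Kaplan--Meier estimate on the plane: weak
convergence, LIL, and the bootstrap. {\sl Journal of Multivariate Analysis}
{\bf 29}, 308--325.}

\rf{[5] Dwivedi, R., Feldheim, O.N., Gurel-Gurevich, O.~and Ramdas, A. (2019).
The power of online thinning in reducing discrepancy. {\sl Probability Theory
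and Related Fields} {\bf 174}, 103--131.}

\rf{[6] Ertefaie, A., Li, Y.~and van der Laan, M.J. (2026). Nonparametric
estimation of the bivariate survival function under right censoring.
arXiv:2612.23427.}

\rf{[7] Ezeunala, E., Jha, A.V.~and Jiang, H. (2026). Quasi-Monte Carlo beyond
Hardy--Krause II: $(1+\varepsilon)n$ samples suffice. arXiv:2609.10921.}

\rf{[8] Ghosh, J.K., Hjort, N.L., Messan, C.~and Ramamoorthi, R.V. (2006).
Bayesian bivariate survival estimation. {\sl Journal of Statistical Planning
and Inference} {\bf 136}, 2297--2308. Also arXiv:2604.11819.}

\rf{[9] Gill, R.D., van der Laan, M.J.~and Wellner, J.A. (1995). Inefficient
estimators of the bivariate survival function for three models. {\sl Annales de
l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} {\bf 31},
545--597.}

\rf{[10] Kiefer, J.~and Wolfowitz, J. (1976). Asymptotically minimax estimation
of concave and convex distribution functions. {\sl Zeitschrift f\"ur
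Wahrscheinlichkeitstheorie und verwandte Gebiete} {\bf 34}, 73--85.}

\rf{[11] Pinelis, I. (1994). Optimum bounds for the distributions of
martingales in Banach spaces. {\sl Annals of Probability} {\bf 22},
1679--1706.}

\rf{[12] Pruitt, R.C. (1991). On negative mass assigned by the bivariate
Kaplan--Meier estimator. {\sl Annals of Statistics} {\bf 19}, 443--453.}

\rf{[13] Sherman, R.P. (1994). Maximal inequalities for degenerate U-processes
with applications to optimization estimators. {\sl Annals of Statistics}
{\bf 22}, 439--459.}

\rf{[14] Smirnov, G.~and Vershynin, R. (2025). Thinning to improve two-sample
discrepancy. arXiv:2506.20932.}

\rf{[15] Smolyak, S.A. (1963). Quadrature and interpolation formulas for tensor
products of certain classes of functions. {\sl Soviet Mathematics Doklady}
{\bf 4}, 240--243.}

\rf{[16] van der Laan, M.J. (1996). Efficient estimation in the bivariate
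censoring model and repairing NPMLE. {\sl Annals of Statistics} {\bf 24},
596--627.}

\rf{[17] van der Vaart, A.W. (1998). {\sl Asymptotic Statistics.} Cambridge
University Press.}

\rf{[18] Westling, T., van der Laan, M.J.~and Carone, M. (2020). Correcting an
estimator of a multivariate monotone function with isotonic regression.
{\sl Electronic Journal of Statistics} {\bf 14}, 3032--3069.}

\end{document}
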